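\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}

\title{A Simple Strongly Polynomial Algorithm\\ for Approximate Forster Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Forster transform is a linear map after which the directions of a given set of vectors are isotropic. Diakonikolas, Tzamos, and Kane showed that an approximate Forster transform, or a subspace that rules out an exact one, can be found in strongly polynomial time. Dadush and Ramachandran gave a simpler and faster algorithm, whose main work lies in computing a step length and in keeping the numbers short. We give a short, self-contained proof in which both tasks are handled by the tableau that expresses the scaled vectors in a basis chosen among them. The step length is an explicit formula in the entries of the tableau, and the numbers are kept short by one shortest-path computation. No eigenvalue estimates, Newton iterations, or condition numbers are needed. The algorithm is deterministic, outputs a rational transform, and uses $\poly(n,d,\log(1/\eps))$ field operations and comparisons. Unlike both earlier algorithms, it does not need rounding as a primitive operation.
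\end{abstract}

\section{Introduction}

\subsection{Forster Transforms and Their Computation}

Many arguments about a set of vectors become easier if the directions of the vectors are evenly spread. A Forster transform is a change of coordinates that arranges this. Such transforms appear in the study of Brascamp--Lieb inequalities~\cite{Bar98}, in sign-rank lower bounds~\cite{For02}, and in algorithms for subspace recovery~\cite{HM13} and halfspace learning~\cite{DKT21,DTK23}.

\begin{definition}[Approximate Forster Transform]
Let $X=\{x_1,\dots,x_n\}$ be a multiset of nonzero vectors in $\R^d$. For an invertible matrix $A$, put
\[
M_A(X)=\frac1n\sum_{i=1}^n\frac{(Ax_i)(Ax_i)^\top}{\|Ax_i\|_2^2}.
\]
We call $A$ an \emph{$\eps$-approximate Forster transform} of $X$ if $\frac{1-\eps}{d}I\preceq M_A(X)\preceq\frac{1+\eps}{d}I$, and an \emph{exact} one if this holds with $\eps=0$.
\end{definition}

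\paragraph{Existence}
Call a subspace $W$ \emph{heavy} if $|X\cap W|>(n/d)\dim W$. A heavy subspace is necessarily proper. It rules out an exact transform, since for every invertible $A$ the trace of $M_A(X)$ over $AW$ is at least $|X\cap W|/n>\dim(W)/d$. The computational problem is to find either an approximate transform or a heavy subspace.

\paragraph{Strongly Polynomial Time}
An algorithm is \emph{strongly polynomial} if its number of arithmetic operations and comparisons has a polynomial bound that does not involve the bit complexity of the input, and all the numbers it produces have polynomial bit complexity~\cite[Section 1.3]{GLS88}. The running times of methods based on convex optimization~\cite{HM13,AKS20,JLT25} depend on the bit complexity or the conditioning of $X$.

Diakonikolas, Tzamos, and Kane~\cite[Theorem 1.5]{DTK23} removed this dependence with a randomized algorithm that performs $\poly(n,d,1/\eps)$ operations. Dadush and Ramachandran~\cite{DR24} obtained a deterministic algorithm with logarithmic dependence on $1/\eps$, and theirs is the simplest proof we know of. Both algorithms need a subroutine that estimates very small eigenvalues, and a second one that reduces the condition number of the current scaling. This suggests a question.
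\begin{center}
\emph{Can Forster transforms be computed in strongly polynomial time\\ without estimating eigenvalues or controlling condition numbers?}
\end{center}

\subsection{Our Results}

We show that Gaussian elimination, binary search, and shortest paths are enough.

\begin{theorem}[Strongly Polynomial Forster Transforms]\label{thm:main}
There is a deterministic algorithm that, given a multiset $X$ of $n$ nonzero vectors in $\R^d$ and $\eps\in(0,1)$, outputs either an $\eps$-approximate Forster transform $A$ of $X$ or a heavy subspace spanned by vectors of $X$. It uses $\poly(n,d,\log(1/\eps))$ additions, subtractions, multiplications, divisions, and comparisons. If the coordinates of $X$ are rationals of bit complexity at most $b$, then all the numbers it computes, including the entries of $A$, are rationals of bit complexity $\poly(n,d,b,\log(1/\eps))$.
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of~\cite{DTK23} and can replace it in the learning applications of that paper. Determinism and the dependence on $\log(1/\eps)$ were already achieved in~\cite{DR24}, so our main contribution is the proof. The only result it imports is that Gaussian elimination is strongly polynomial.

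The proof has two side benefits. It produces the matrix $A$ itself, which~\cite{DR24} represents implicitly as an inverse square root. It also avoids the operation of rounding an arbitrary number to an integer, on which both earlier algorithms rely (see~\cite[Section 1.3]{DR24}). The price is a larger number of iterations: $O(n^5d^2\log(2n/\eps))$, against $O(n^3\log(n/\eps))$ in~\cite{DR24}.

\subsection{Our Techniques}

\paragraph{The Framework}
The outer loop comes from the matrix scaling algorithm of Linial, Samorodnitsky, and Wigderson~\cite{LSW00}, as adapted to vectors in~\cite{DR24}. One looks for positive multipliers $r_i$ such that the vectors $r_ix_i$ have nearly equal leverage scores. To improve $r$, one sorts the scores, splits them at the largest gap, and scales up the set $T$ below the gap. This moves leverage into $T$. If the amount moved is neither too small nor too large compared with the gap, the error contracts.

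\paragraph{An Explicit Step Length}
The factor by which $T$ must be scaled can be arbitrarily large, and computing it is the main difficulty. We maintain a basis in which every $r_jx_j$ has coefficients of absolute value at most $2$. The matrix of these coefficients is the \emph{tableau}. Scaling $T$ by $\sqrt s$ multiplies one off-diagonal block of the tableau by $\sqrt s$, divides the other by $\sqrt s$, and changes nothing else. Two short matrix identities show that the rate at which leverage enters $T$, per unit of $\ln s$, equals the sum of the squared entries of these blocks up to a polynomial factor. Integrating this rate gives a formula for the step.

\paragraph{Controlling the Bit Complexity}
The leverage scores are a Lipschitz function of the tableau. We may therefore replace $r$ by any scaling whose tableau entries lie in the same cells of a fine grid. This requirement consists of bounds on the ratios $r_j/r_i$, so it can be met by a shortest-path computation. Each new multiplier is a short product of grid points, minors of the input, and their inverses. Its bit complexity is thus bounded independently of the previous iterations.

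\subsection{Related Work}

\paragraph{Comparison to Earlier Proofs}
The algorithm of~\cite{DTK23} updates $A$ directly. It needs a randomized eigendecomposition with multiplicative error and an iterative procedure that closes gaps between singular values of $A$. In~\cite{DR24}, the step is computed by the Newton--Dinkelbach method, which is analyzed through a Bregman divergence. The method is started from an estimate of a sum of small eigenvalues, obtained by a coarse eigendecomposition. Lemmas~\ref{lem:cut} and~\ref{lem:transfer} replace all of this. The regularization theorem of~\cite{DR24}, which shrinks gaps in the scaling and is analyzed through the condition measure $\bar\chi$, is replaced by Proposition~\ref{prop:round}. We keep their choice of $T$ and their potential calculation~\cite[Proposition 2.6 and Lemma 2.11]{DR24}, both of which we reprove.

\paragraph{Sources of the Tools}
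Pivoting to a bounded tableau is due to Knuth~\cite{Knu85}, and~\cite{DR24} uses it inside the eigenvalue estimate. The derivative of the leverage scores in~\eqref{eq:deriv} is the known Laplacian form of the Hessian of Barthe's convex objective (see, e.g.,~\cite{JLT25}). The link between diagonal similarity scaling and products along cycles is classical (see, e.g.,~\cite{SS78}). Two recent papers on linear programming contain related ideas. In~\cite{DKNOV26}, interior point iterates are shortened, using only arithmetic and comparisons, by tying them to quantities of low bit complexity. In~\cite{LTF26}, the projection matrix of a rescaled subspace is approximated by means of a short bounded tableau.

\subsection{Organization}
Section~\ref{sec:prelim} introduces leverage scores and tableaux. Section~\ref{sec:step} analyzes one improvement step, and Section~\ref{sec:round} shows how to prepare for the next one. Section~\ref{sec:full} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conc} lists some open problems.

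\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The latter is submultiplicative and does not increase under multiplication by an orthogonal projection. We identify $X$ with the $d\times n$ matrix whose columns are the $x_i$. If $X$ has rank less than $d$, its span is heavy and we output it. So we assume that $X$ has rank $d$, and in particular that $d\le n$. A column basis, an inverse, and an unnormalized Gram--Schmidt orthogonalization of a matrix can each be computed in strongly polynomial time by Gaussian elimination~\cite{Edm67},~\cite[Section 1.4]{GLS88}.

\paragraph{Leverage Scores}
A \emph{scaling} is a vector $r\in\R^n_{>0}$. Put $V=X\diag(r)$ and $S=VV^\top=\sum_j r_j^2x_jx_j^\top$. Let $P=V^\top S^{-1}V$ be the orthogonal projection onto the row space of $V$, and let $Q=I-P$. Thus $P_{ij}=r_ir_j\,x_i^\top S^{-1}x_j$. The \emph{leverage scores} are
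\[
\tau_i(r)=P_{ii}=\sum_{j=1}^n P_{ij}^2 .
\]
They lie in $[0,1]$ and sum to $d$. We write $e_i(r)=\tau_i(r)-d/n$, and our potential function is
\[
\Phi(r)=\|e(r)\|_2\le\sqrt n .
\]

\paragraph{Tableaux}
A \emph{basis} is a set $B\subseteq[n]$ of $d$ indices for which the column submatrix $V_B$ is invertible. This does not depend on $r$. The \emph{tableau} $Y=Y(B,r)$ is the $n\times n$ matrix whose rows in $B$ form $V_B^{-1}V$ and whose other rows are zero. In other words, $r_jx_j=\sum_{i\in B}Y_{ij}\,r_ix_i$ for all $j$. The matrix $Y$ fixes every vector supported on $B$, and its diagonal is the indicator vector of $B$. Its dependence on $r$ is explicit:
\begin{equation}\label{eq:tableau}
Y_{ij}(B,r)=C_{ij}\,\frac{r_j}{r_i},\qquad\text{where } C=Y(B,\mathbf 1).
\end{equation}
By Cramer's rule, each nonzero $|C_{ij}|$ is the absolute value of a ratio of two $d\times d$ minors of $X$. We say that $(B,r)$ is \emph{$\kappa$-bounded} if $|Y_{ij}(B,r)|\le\kappa$ for all $i,j$.

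\begin{fact}\label{fact:basic}
For every basis $B$ and all scalings $r,r'$, the following hold.
\begin{enumerate}
\item[(a)] $PY=P$ and $YP=Y$. In particular, $YQ=0$ and $Q(I-Y)=I-Y$.
\item[(b)] $\|\tau(r)-\tau(r')\|_2\le2\,\|Y(B,r)-Y(B,r')\|_F$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) follows from $VY=V$ and $VP=V$. For (b), mark the matrices of $r'$ with a prime. By (a), we have $PQ'=P(Y-Y')Q'$ and $P'Q=P'(Y'-Y)Q$. Hence $P-P'=PQ'-(P'Q)^\top$ has Frobenius norm at most $2\|Y-Y'\|_F$. Its diagonal is $\tau(r)-\tau(r')$.
\end{proof}

\section{Improving the Scaling}\label{sec:step}

\subsection{Algorithm Pseudocode}

Algorithm~\ref{alg:improve} performs one step. It represents the new scaling $\tilde r$ by the squares of its entries, so it never evaluates a square root.

\begin{algorithm}[ht]
\caption{One improvement step}\label{alg:improve}
\begin{algorithmic}[1]
\Function{Improve}{basis $B$, scaling $r$}
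\State Sort the numbers $e_i(r)$, and let $4\gamma$ be the largest gap between consecutive ones.
\State Let $T$ be the set of indices below this gap, and let $Y=Y(B,r)$.
\State Set $\alpha\gets\sum_{i\notin T,\,j\in T}Y_{ij}^2$ and $\beta\gets\sum_{i\in T,\,j\notin T}Y_{ij}^2$.
\If{$\alpha=0$ and $\beta<\gamma$} \Return the subspace $W=\spn\{x_j:j\in T\}$.
\EndIf
\State Set $t\gets\gamma/(\alpha+\beta)$ if $\beta\ge\gamma$, and $t\gets\gamma/\alpha$ otherwise.
\State \Return $\tilde r$, where $\tilde r_i^2=(1+t)\,r_i^2$ for $i\in T$ and $\tilde r_i^2=r_i^2$ for $i\notin T$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:improve}}

Throughout the paper, let $K=30n^2d^2$ and $\lambda=1/(32Kn^3)$. This section proves the following.

\begin{proposition}\label{prop:step}
Suppose that $(B,r)$ is $2$-bounded and $\Phi(r)>0$. Then \textsc{Improve} returns either a heavy subspace or a scaling $\tilde r$ such that $(B,\tilde r)$ is $\sqrt5$-bounded and $\Phi(\tilde r)\le(1-2\lambda)\Phi(r)$.
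\end{proposition}

\subsubsection{Comparing the Projection with the Tableau}

For any $T\subseteq[n]$, define $\alpha$ and $\beta$ as in the algorithm, and put $q=\sum_{i\in T,\,j\notin T}P_{ij}^2$. The key lemma says that $P$ and $Y$ have comparable weight across the cut defined by $T$.

\begin{lemma}\label{lem:cut}
If $(B,r)$ is $\sqrt5$-bounded, then $q\le\alpha+\beta\le Kq$.
\end{lemma}

\begin{proof}
Let $D$ be the diagonal indicator matrix of $T$, and put $E=YD-DY$ and $F=PDQ$. Then
\[
\|E\|_F^2=\alpha+\beta,\qquad
\|F\|_F^2=\tr(DPDQ)=\sum_{i\in T}\Big(P_{ii}-\sum_{j\in T}P_{ij}^2\Big)=q .
\]
The columns of $DY$ are supported on $B$, so $YDY=DY$. Together with Fact~\ref{fact:basic}(a), this gives
\[
PEQ=F\qquad\text{and}\qquad YF(I-Y)=YD(I-Y)=E .
\]
The first identity shows that $\|F\|_F\le\|E\|_F$. The second shows that $\|E\|_F^2\le K\|F\|_F^2$, because $\|Y\|_F^2\le5nd$ and $\|I-Y\|_F^2\le5nd+n\le6nd$.
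\end{proof}

This tells us, up to the factor $K$, how much leverage a step moves.

\begin{lemma}\label{lem:transfer}
Let $(B,r)$ be $2$-bounded, and let $t\ge0$ satisfy $t\alpha\le1$. Obtain $\tilde r$ from $r$ by multiplying the entries in $T$ by $\sqrt{1+t}$, and put $\Delta=\tau(\tilde r)-\tau(r)$. Then $(B,\tilde r)$ is $\sqrt5$-bounded, $\Delta$ is nonnegative on $T$ and nonpositive outside $T$, and $g=\sum_{i\in T}\Delta_i=-\sum_{i\notin T}\Delta_i$ satisfies
\[
\varphi/K\le g\le\varphi,\qquad\text{where }\ \varphi=t\alpha+\frac{t\beta}{1+t}.
\]
\end{lemma}

\begin{proof}
For $s\in[1,1+t]$, let $r(s)$ be $r$ with the entries in $T$ multiplied by $\sqrt s$, and regard $S,P,\tau,q$ as functions of $s$. By~\eqref{eq:tableau}, the two sums $\alpha,\beta$ become $s\alpha,\beta/s$, and the tableau entries outside these sums do not change. No squared entry grows by more than $t\alpha\le1$, so $(B,r(s))$ is $\sqrt5$-bounded. Lemma~\ref{lem:cut} therefore gives
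\begin{equation}\label{eq:rate}
q(s)\le s\alpha+\beta/s\le Kq(s).
\end{equation}
Now differentiate $\tau_i=r_i(s)^2\,x_i^\top S^{-1}x_i$. Since $\frac{d}{ds}S^{-1}=-S^{-1}\frac{dS}{ds}S^{-1}$ and $s\frac{dS}{ds}=\sum_{j\in T}r_j(s)^2x_jx_j^\top$, we get
\begin{equation}\label{eq:deriv}
s\,\frac{d\tau_i}{ds}=\mathbf 1_{\{i\in T\}}\,\tau_i-\sum_{j\in T}P_{ij}^2=
\begin{cases}
\ \ \sum_{j\notin T}P_{ij}^2&\text{if }i\in T,\\[2pt]
-\sum_{j\in T}P_{ij}^2&\text{if }i\notin T.
\end{cases}
\end{equation}
This gives the signs of $\Delta$ and shows that $g=\int_1^{1+t}q(s)\,\frac{ds}{s}$. Since $\varphi=\int_1^{1+t}(s\alpha+\beta/s)\,\frac{ds}{s}$, the bounds on $g$ follow from~\eqref{eq:rate}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:step}}

The entries of $e=e(r)$ lie in $[-1,1]$, sum to zero, and are not all zero. Hence $0<\gamma\le1$ and $|e_i|\le\max_je_j-\min_je_j\le4n\gamma$ for all $i$, so that
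\begin{equation}\label{eq:gap}
\Phi(r)^2\le16n^3\gamma^2 .
\end{equation}
Let $\nu$ be the midpoint of the chosen gap. Then $e_i\le\nu-2\gamma$ on $T$ and $e_i\ge\nu+2\gamma$ outside $T$.

\paragraph{Case I: A subspace is returned.}
Here $\alpha=0$ and $\beta<\gamma$. As $\alpha=0$, each $x_j$ with $j\in T$ is a combination of the $x_i$ with $i\in B\cap T$. So $\dim W=|B\cap T|=\sum_{i\in T}Y_{ii}$. By Fact~\ref{fact:basic}(a),
\[
Y_{ii}-\tau_i=(YP-PY)_{ii}=\sum_j(Y_{ij}-Y_{ji})P_{ij}.
\]
Sum this over $i\in T$. The terms with $j\in T$ cancel, and $Y_{ji}=0$ in the remaining terms. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cut},
\[
\dim W-\sum_{i\in T}\tau_i=\sum_{i\in T,\,j\notin T}Y_{ij}P_{ij}\le\sqrt{\beta q}\le\beta<\gamma .
\]
We also have $\sum_{i\in T}e_i=-\sum_{i\notin T}e_i\le-2\gamma$, as the first sum shows when $\nu\le0$ and the second when $\nu>0$. Adding the two bounds yields $\dim W<(d/n)|T|\le(d/n)|X\cap W|$. Thus $W$ is heavy.

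\paragraph{Case II: A scaling is returned.}
Both choices of $t$ satisfy $t\alpha\le\gamma\le1$, so Lemma~\ref{lem:transfer} applies and $(B,\tilde r)$ is $\sqrt5$-bounded. If $\beta\ge\gamma$, then $t\le1$ and $\gamma/2\le\varphi\le\gamma$. If $\beta<\gamma$, then $\gamma\le\varphi\le2\gamma$. In both cases,
\[
\gamma/(2K)\le g\le2\gamma .
\]
The signs of $\Delta$ give $\langle e,\Delta\rangle\le(\nu-2\gamma)g-(\nu+2\gamma)g=-4\gamma g$ and $\|\Delta\|_2^2\le2g^2\le4\gamma g$. Using~\eqref{eq:gap} in the last step, we obtain
\[
\Phi(\tilde r)^2-\Phi(r)^2=2\langle e,\Delta\rangle+\|\Delta\|_2^2\le-4\gamma g\le-\frac{2\gamma^2}{K}\le-4\lambda\,\Phi(r)^2 .
\]
Since $1-4\lambda\le(1-2\lambda)^2$, the proposition follows. \qed

\section{Rounding and Pivoting}\label{sec:round}

Before the next step, we need a scaling that is rational and short, and a basis for which it is $2$-bounded. We obtain them in this order.

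\begin{proposition}[Rounding]\label{prop:round}
Let $(B,\tilde r)$ be $3$-bounded, let $C=Y(B,\mathbf 1)$, and let $0<\eta\le1/2$. There is a procedure $\textsc{Round}(B,\tilde r,\eta)$ that, given the squares $\tilde r_i^2$, uses $\poly(n)\log(1/\eta)$ operations and finds a scaling $r'$ with the following properties.
\begin{enumerate}
\item[(a)] $|Y_{ij}(B,r')-Y_{ij}(B,\tilde r)|\le\eta$ for all $i,j$.
\item[(b)] Each entry of $r'$ is a product of fewer than $n$ factors of the form $(m\eta/|C_{ij}|)^{\pm1}$, where $C_{ij}\ne0$ and $m\le3/\eta+1$ is a positive integer.
\end{enumerate}
\end{proposition}

\begin{proof}
For each pair $i\ne j$ with $C_{ij}\ne0$, find the least positive integer $m_{ij}$ such that $C_{ij}^2\,\tilde r_j^2/\tilde r_i^2\le(m_{ij}\eta)^2$. It is at most $3/\eta+1$, so binary search takes $O(\log(1/\eta))$ operations. Then $\tilde r$ is a solution of the following system in the positive unknowns $z_1,\dots,z_n$:
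\begin{equation}\label{eq:system}
(m_{ij}-1)\,\eta\ \le\ |C_{ij}|\,\frac{z_j}{z_i}\ \le\ m_{ij}\,\eta\qquad(i\ne j,\ C_{ij}\ne0).
\end{equation}
By~\eqref{eq:tableau}, the signs, the zero entries, and the diagonal of the tableau do not depend on the scaling. So every positive solution of~\eqref{eq:system} satisfies (a).

Discard the lower bounds with $m_{ij}=1$, which are vacuous. Each remaining inequality reads $z_v\le\ell z_u$, where $\ell>0$ is a factor of the form in (b). Represent it by an arc from $u$ to $v$ with label $\ell$, in a directed graph on $[n]$. Since the system has a positive solution, the product of the labels around any cycle is at least $1$.

Let $r'_v$ be the least product of labels along a walk that ends at $v$, where the empty walk has product $1$. Removing a cycle does not increase the product, so the minimum is attained by a path with fewer than $n$ arcs. This proves (b). Extending an optimal walk to $u$ by an arc $(u,v)$ with label $\ell$ shows that $r'_v\le\ell r'_u$, so $r'$ solves~\eqref{eq:system}. To compute $r'$, use the Bellman--Ford iteration: start from $z=\mathbf 1$, and in each of $n$ rounds simultaneously replace every $z_v$ by the minimum of $z_v$ and the values $\ell z_u$ over the arcs $(u,v)$.
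\end{proof}

\begin{lemma}[Pivoting, after Knuth~\cite{Knu85}]\label{lem:pivot}
Let $(B,r)$ be $3$-bounded. Let $\textsc{Pivot}(B,r)$ be the procedure that replaces $B$ by $(B\setminus\{i\})\cup\{j\}$ as long as there is an entry with $|Y_{ij}(B,r)|>2$. It reaches a $2$-bounded pair after at most $d\log_2(3d)$ exchanges.
\end{lemma}

\begin{proof}
An entry with $|Y_{ij}|>2$ has $i\in B$ and $j\notin B$. By Cramer's rule, the exchange multiplies $|\det V_B|$ by $|Y_{ij}|>2$. If $B_0$ is the initial basis and $B$ is any basis, the entries of $V_{B_0}^{-1}V_B$ have absolute value at most $3$. Hence $|\det V_B|/|\det V_{B_0}|\le d!\,3^d\le(3d)^d$.
\end{proof}

\section{Full Algorithm: Proof of Theorem~\ref{thm:main}}\label{sec:full}

The last ingredient turns a balanced scaling into a Forster transform.

\begin{lemma}\label{lem:output}
Given a scaling $r$ with $\Phi(r)\le\eps d/(3n)$, an $\eps$-approximate Forster transform of $X$ can be computed with one Gram--Schmidt orthogonalization and $d$ binary searches of $O(\log(2n/\eps))$ steps each.
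\end{lemma}

\begin{proof}
Let $\theta=\eps/3$, so that $(1-\theta)d\le n\tau_i\le(1+\theta)d$ for all $i$. Unnormalized Gram--Schmidt gives an invertible $L$ such that the rows $w_1,\dots,w_d$ of $LV$ are nonzero and pairwise orthogonal. For each $k$, find the largest integer $m\ge0$ for which $\rho_k=(1+m\theta/3)\|w_k\|_\infty$ satisfies $\rho_k^2\le\|w_k\|_2^2$. As $m\le3\sqrt n/\theta$, binary search does this in the stated number of steps. By maximality,
\[
1\le\|w_k\|_2^2/\rho_k^2\le(1+\theta/3)^2\le1+\theta .
\]

Put $A=\diag(\rho)^{-1}L$ and $U=AV$. Then $I\preceq UU^\top\preceq(1+\theta)I$, and the columns of $U$ are $u_i=r_iAx_i$. Since $U$ and $V$ have the same row space, $\tau_i=u_i^\top(UU^\top)^{-1}u_i$. Therefore $\tau_i\le\|u_i\|_2^2\le(1+\theta)\tau_i$, and so $(1-\theta)d\le n\|u_i\|_2^2\le(1+\theta)^2d$. It follows that
\[
\frac{1}{(1+\theta)^2d}\,I\ \preceq\ M_A(X)=\sum_{i=1}^n\frac{u_iu_i^\top}{n\|u_i\|_2^2}\ \preceq\ \frac{1+\theta}{(1-\theta)d}\,I .
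\]
Finally, $(1+\theta)^{-2}\ge1-2\theta\ge1-\eps$, and $(1+\theta)/(1-\theta)\le1+3\theta=1+\eps$ because $\theta\le1/3$.
\end{proof}

The complete procedure is Algorithm~\ref{alg:full}. We assume that $\eps$ is a power of $1/2$, which can be arranged by halving $1$ until it is at most the requested accuracy.

\begin{algorithm}[ht]
\caption{Computing an approximate Forster transform}\label{alg:full}
\begin{algorithmic}[1]
\Function{Forster}{matrix $X$ of rank $d$, accuracy $\eps$}
\State Set $\delta\gets\eps d/(3n)$ and $\eta\gets\lambda\delta/(2n)$, and let $B$ be any basis.
\State Set $r_i\gets\max_{k,l}|Y_{kl}(B,\mathbf 1)|$ for $i\in B$, and $r_i\gets1$ for $i\notin B$.
\While{$\Phi(r)^2>\delta^2$}
\State Run $\textsc{Improve}(B,r)$. If it gives a subspace, \Return it. Otherwise call the result $\tilde r$.
\State $r\gets\textsc{Round}(B,\tilde r,\eta)$.
\State $B\gets\textsc{Pivot}(B,r)$.
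\EndWhile
\State \Return the matrix $A$ obtained from $r$ by Lemma~\ref{lem:output}.
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness}
By~\eqref{eq:tableau}, the initial pair $(B,r)$ is $1$-bounded. If an iteration starts with a $2$-bounded pair, then the pair is $\sqrt5$-bounded after \textsc{Improve}, $3$-bounded after \textsc{Round} (as $\sqrt5+\eta\le3$), and $2$-bounded again after \textsc{Pivot}. So the hypotheses of all three subroutines hold throughout. A returned subspace is heavy by Proposition~\ref{prop:step}, and a returned matrix is an $\eps$-approximate Forster transform by Lemma~\ref{lem:output}.

\paragraph{Number of Operations}
Suppose that an iteration replaces $r$ by $r'$. Rounding changes the tableau by at most $n\eta$ in Frobenius norm. Fact~\ref{fact:basic}(b), Proposition~\ref{prop:step}, and the loop condition $\Phi(r)>\delta$ give
\[
\Phi(r')\le\Phi(\tilde r)+2n\eta\le(1-2\lambda)\Phi(r)+\lambda\delta\le(1-\lambda)\Phi(r).
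\]
Pivoting does not affect $\Phi$. Since $\Phi\le\sqrt n$ at the start, the number of iterations is at most $1+\lambda^{-1}\ln(\sqrt n/\delta)=O(n^5d^2\log(2n/\eps))$. Each iteration takes $\poly(n)\log(2n/\eps)$ operations, as do the initialization and the final step.

\paragraph{Bit Complexity}
For every basis $B$, the entries of $Y(B,\mathbf 1)$ have bit complexity $\poly(d,b)$. By the initialization and Proposition~\ref{prop:round}(b), every value taken by $r$ therefore has entries of bit complexity
\[
O\big(n\,(\poly(d,b)+\log(2n/\eps))\big).
\]
This bound does not depend on the number of iterations performed, and only $B$ and $r$ pass from one iteration to the next. We compute each tableau afresh from $X$, $B$, and $r$, also inside \textsc{Pivot}. Every other number then arises from $X$, $\eps$, and a value of $r$ through a constant number of stages. Each stage is a Gaussian elimination, a matrix product, a sum or product of polynomially many numbers, or a binary search over integers of $O(\log(2n/\eps))$ bits. Hence all numbers have bit complexity $\poly(n,d,b,\log(1/\eps))$. This proves Theorem~\ref{thm:main}. \qed

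\section{Conclusions and Open Problems}\label{sec:conc}

A bounded tableau supplies both the step length and the rounding rule that a strongly polynomial Forster algorithm needs. The analysis of the loop used only that the target scores lie in $[0,1]$ and sum to $d$. It therefore also covers the general marginals $c$ of~\cite{DR24}: with $e=\tau-c$, the loop finds either a scaling with $\|\tau(r)-c\|_2\le\delta$ or a set $T$ with $\dim\spn\{x_j:j\in T\}<\sum_{j\in T}c_j$. We close with two questions.
\begin{itemize}
\item The factor $K=O(n^2d^2)$ in Lemma~\ref{lem:cut} accounts for the whole difference between our iteration bound and that of~\cite{DR24}. Does an equally simple step rule avoid this loss?
\item Is there an analogue of the tableau for operator scaling, where neither of the two scalings is diagonal?
\end{itemize}

\end{document}
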